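\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathrm{E}}
\theoremstyle{plain}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{\large\textbf{A Reflection Proof of the Bias Ordering between the Truncated and Boundary Inflated Truncated Laplace Mechanisms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Noise added to a statistic for privacy protection can carry it outside its known range. The truncated Laplace mechanism responds by drawing again, and the boundary inflated truncated (BIT) Laplace mechanism by reporting the nearest bound. Liu (2016) calculated the two biases and proved that they vanish exactly when the bounds are symmetric about the statistic, that they have the same direction, and that the BIT bias is never the larger in magnitude. In this paper, we give a simpler proof of the whole theorem. The formulas follow from the memoryless property of the exponential distribution. The comparison follows from one reflection and the triangle inequality, with no differentiation or integration by parts. We also obtain Liu's bound on the mean squared error in a few lines, and show that the same reflection orders the biases for Gaussian and other symmetric log-concave noise.

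\vspace{0.4cm}
\noindent\textit{\textbf{keywords}}: differential privacy, truncation, boundary inflated truncation, bias, mean squared error, reflection
\end{abstract}

\section{Introduction}
A curator who publishes statistics on confidential data has to limit what they reveal about any one person. Differential privacy (DP) makes this requirement precise, and the Laplace mechanism meets it by adding noise to the statistics \citep{dwork}. The noise has mean zero but unbounded support, so a sanitized proportion may exceed 1 and a sanitized variance may be negative. There are two common repairs. \emph{Truncation} repeats the draw until it is admissible, while \emph{boundary inflated truncation} (BIT) moves an inadmissible draw to the nearest bound. Either repair can introduce bias.

\citet{liu} determined this bias for both repairs. Her main theorem (her Proposition 1) gives the two biases in closed form, identifies their zeros and signs, and shows that truncation is at least as biased as BIT. Her proof integrates the density, clears the denominator in the difference of the resulting formulas, and settles the signs by differentiating auxiliary functions. She also bounded the mean squared error (MSE) by expanding the second moments. \citet{holohan} examined the scale of noise that the truncated mechanism needs for DP. \citet{mcglinchey} adapted Liu's formulas to nonnegative statistics and compared the biases through their ratio, with the scale doubled for truncation. They also showed by a coupling that truncation to $[0,\infty)$ biases more general mechanisms upward. With a single bound, however, there is no second tail pulling in the opposite direction. \citet{zhu} used the symmetry of the noise to study the bias of projections onto constraint sets, and \citet{hu} analyzed the privacy of the Gaussian versions of both repairs. We know of no proof of the two-sided comparison other than Liu's.

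In this paper, we compare the two mechanisms directly instead of comparing their formulas. They differ only when the first draw is out of bounds, so the gap between their means is a contribution from the lower bound minus a contribution from the upper bound. Once the interval is reflected about its midpoint, one contribution dominates the other point by point. Conditioning, memorylessness and pairing by reflection are standard devices, and the decomposition of the BIT mean in Eqn~(\ref{eqn:bit}) appears in Liu's proof as well. Our contribution is the pointwise comparison, which reduces the ordering to the triangle inequality.

Section~\ref{sec:prelim} recalls DP and the Laplace distribution. Section~\ref{sec:method} defines the two mechanisms and states the results, and Section~\ref{sec:discussion} compares the argument with the original one. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
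\subsection{Differential Privacy}
\begin{defn}[\textbf{$\epsilon$-DP}; \citealp{dwork}]
A randomized mechanism $\mathcal R$ is $\epsilon$-differentially private if $\Pr(\mathcal R(\mathbf x)\in Q)\le e^{\epsilon}\Pr(\mathcal R(\mathbf x')\in Q)$ whenever $Q$ is measurable and the data sets $\mathbf x,\mathbf x'$ differ in one record.
\end{defn}
\noindent The global sensitivity $\delta_1$ of a scalar statistic $s$ is the supremum of $|s(\mathbf x)-s(\mathbf x')|$ over such pairs of data sets.

\subsection{Laplace Mechanism and Its Tails}\label{sec:tails}
The Laplace mechanism releases a draw $X$ from the density
\[
f(x)=\frac{1}{2\lambda}e^{-|x-s|/\lambda},
\]
and satisfies $\epsilon$-DP when $\lambda=\delta_1/\epsilon$. The mean of $X$ is $s$, and $|X-s|$ is exponential with mean $\lambda$ and second moment $2\lambda^2$.

The tails of $X$ are \emph{memoryless}. If $c\ge s$, then $f(c+t)=f(c)e^{-t/\lambda}$ for $t\ge0$. Hence, given $X>c$, the overshoot $X-c$ is exponential with mean $\lambda$. If $c\le s$, the same holds for $c-X$ given $X<c$.

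\section{Truncated and BIT Laplace Mechanisms}\label{sec:method}
\subsection{Definitions}
Let $c_0<c_1$ be public bounds, finite unless stated otherwise. Fix the original statistic $s\in[c_0,c_1]$ and the scale $\lambda>0$.

\begin{defn}[\textbf{truncated and BIT mechanisms}; \citealp{liu}]\label{defn:mech}
The truncated mechanism releases $s_1^*$, distributed as $X$ given $c_0\le X\le c_1$. The BIT mechanism releases $s_2^*=\min\{c_1,\max\{c_0,X\}\}$. Their means are denoted by $\mu_1$ and $\mu_2$.
\end{defn}

Write $a=s-c_0$ and $b=c_1-s$ for the distances from $s$ to the bounds. The probabilities that $X$ falls below, above and within the bounds are, respectively,\footnote{Thus $s_2^*$ has mass $p_1$ at $c_1$. The display defining the BIT distribution in \citet{liu} prints this mass as $1-p_1$; her verbal definition and her proof use $p_1$.}
\[
p_0=\tfrac12e^{-a/\lambda},\qquad p_1=\tfrac12e^{-b/\lambda},\qquad q=1-p_0-p_1>0 .
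\]
As in \citet{liu}, the mechanisms are compared at a common scale. The results concern accuracy and hold for every $\lambda$. To satisfy $\epsilon$-DP, the truncated mechanism generally needs a scale larger than $\delta_1/\epsilon$ \citep{holohan}.

\subsection{Statistical Properties of the Sanitized Statistic}
We first state Liu's theorem on the bias (Proposition~\ref{pro:bias}), then her MSE bound (Proposition~\ref{pro:mse}), and last an extension to other noise distributions (Proposition~\ref{pro:lc}).

\begin{pro}[\textbf{bias of the two mechanisms}; \citealp{liu}]\label{pro:bias}
The means are
\begin{equation}\label{eqn:means}
\mu_1=s+\frac{(\lambda+a)p_0-(\lambda+b)p_1}{q},\qquad \mu_2=s+\lambda(p_0-p_1),
\end{equation}
and they are ordered as follows:
\begin{equation}\label{eqn:order}
s<\mu_2<\mu_1\ \text{ if } a<b;\qquad
s=\mu_2=\mu_1\ \text{ if } a=b;\qquad
s>\mu_2>\mu_1\ \text{ if } a>b.
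\end{equation}
In particular,\newline
\textbf{(a)} each mechanism is unbiased if and only if $c_0+c_1=2s$;\newline
\textbf{(b)} $(\mu_1-s)(\mu_2-s)\ge0$, both biases being positive if $a<b$ and negative if $a>b$;\newline
\textbf{(c)} $|\mu_1-s|\ge|\mu_2-s|$, with equality only if $c_0+c_1=2s$.
\end{pro}
\noindent The proof is in Appendix~\ref{app:bias}.

\begin{rem}[\textbf{one-sided bounds}]\label{rem:one}
Proposition~\ref{pro:bias} remains true when exactly one bound is infinite. The terms containing the corresponding tail probability, which is then 0, are deleted.
\end{rem}

Although both repairs are usually biased, neither increases the MSE of the Laplace mechanism.

\begin{pro}[\textbf{MSE bound and convergence rate}; \citealp{liu}]\label{pro:mse}
For finite or infinite bounds and $i=1,2$, we have $\E(s_i^*-s)^2\le2\lambda^2$. The MSE therefore tends to 0 as $\lambda\to0$. It is $O(n^{-2k})$ in the sample size $n$ if $\lambda=\delta_1/\epsilon$, $\epsilon$ is fixed, and $\delta_1\propto n^{-k}$ with $k>0$.
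\end{pro}
\noindent The proof is in Appendix~\ref{app:mse}.

\begin{rem}[\textbf{vectors and population parameters}]
For a vector of statistics with separate bounds on each element, both mechanisms act independently on the elements, so Propositions~\ref{pro:bias} and~\ref{pro:mse} apply to each. Moreover, the MSE bound does not depend on $s$ and can be averaged over the sampling distribution of $s$. This gives $\E|s_i^*-s|\le\sqrt2\,\lambda$. If $\lambda\to0$ and $s$ is asymptotically unbiased, or consistent, for a population parameter, then $s_i^*$ has the same property.
\end{rem}

The reflection that proves Eqn~(\ref{eqn:order}) does not use the closed form of $\mu_1$. It therefore applies to other noise distributions.

\begin{pro}[\textbf{bias ordering for log-concave noise}]\label{pro:lc}
In Definition~\ref{defn:mech}, let $X=s+Z$, where $Z$ has a positive, even density $g$ on the real line and $\log g$ is concave. Then Eqn~(\ref{eqn:order}) holds, and hence so do parts (a) to (c) of Proposition~\ref{pro:bias}.
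\end{pro}
\noindent The proof is in Appendix~\ref{app:lc}. The proposition covers Gaussian noise, and more generally $g(z)\propto\exp(-|z/\lambda|^p)$ for any $p\ge1$.

\section{Discussion}\label{sec:discussion}
We proved Liu's theorem by conditioning on whether the draw falls below, within or above the bounds. In the original proof, $\mu_1$ is integrated piece by piece, and parts (a) and (b) rest on the monotonicity of two auxiliary functions. Part (c) is rearranged into the monotonicity of a third, $xe^{-x/\lambda}+\lambda e^{-2x/\lambda}/2$, and the sign of its derivative is found by differentiating a fourth. Here two linear equations give the formulas, and the triangle inequality completes the ordering that contains all three parts. The same conditioning bounds the MSE without calculating the second moment of either output.

The argument also separates the roles of the assumptions. Exponential tails are responsible for the closed forms, whereas symmetry and log-concavity suffice for the ordering. Liu left noise distributions other than the Laplace to be examined individually, and Proposition~\ref{pro:lc} settles the bias comparison for a broad class of them. Constraints that link several statistics, such as proportions that sum to 1, are outside both her theorem and this paper.

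\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:bias}}\label{app:bias}
\textbf{The formulas.} Condition on whether $X$ is within, below or above the bounds. An out-of-bounds draw overshoots by $\lambda$ on average (Section~\ref{sec:tails}), and BIT removes the overshoot. Thus
\begin{align}
s&=q\mu_1+p_0(c_0-\lambda)+p_1(c_1+\lambda),\label{eqn:raw}\\
\mu_2&=q\mu_1+p_0c_0+p_1c_1.\label{eqn:bit}
\end{align}
Since $q+p_0+p_1=1$, Eqn~(\ref{eqn:raw}) says that $q(\mu_1-s)=(\lambda+a)p_0-(\lambda+b)p_1$. Subtracting Eqn~(\ref{eqn:raw}) from Eqn~(\ref{eqn:bit}) gives $\mu_2-s=\lambda(p_0-p_1)$. This proves Eqn~(\ref{eqn:means}), and with it the case $a=b$ of Eqn~(\ref{eqn:order}).

\medskip
\noindent\textbf{The ordering.} By the symmetry $x\mapsto-x$, it remains to treat $a<b$. Then $p_0>p_1$, so $\mu_2>s$. By Eqn~(\ref{eqn:bit}),
\begin{equation}\label{eqn:gap}
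\begin{split}
\mu_1-\mu_2&=p_0\,\E(s_1^*-c_0)-p_1\,\E(c_1-s_1^*)\\
&=\frac1q\int_0^{a+b}t\,\bigl[\,p_0f(c_0+t)-p_1f(c_1-t)\,\bigr]\,dt ,
\end{split}
\end{equation}
where $t$ is the distance from $c_0$ in the first expectation and from $c_1$ in the second. This pairs each point of the interval with its mirror image. The bracket equals
\[
\frac1{4\lambda}\left[e^{-(a+|t-a|)/\lambda}-e^{-(b+|t-b|)/\lambda}\right].
\]
It is nonnegative by the triangle inequality $|t-a|\le|t-b|+(b-a)$, and it is positive for $t$ near 0. Hence $\mu_1>\mu_2$. \hfill$\blacksquare$

\medskip
\noindent For Remark~\ref{rem:one}, take $c_1=\infty$, the other case being symmetric. Eqns~(\ref{eqn:raw}) and~(\ref{eqn:bit}) hold without their $p_1$ terms. They give the formulas as before, together with $\mu_2-s=\lambda p_0>0$ and $\mu_1-\mu_2=p_0(\mu_1-c_0)>0$.

\section{Proof of Proposition \ref{pro:mse}}\label{app:mse}
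Because $s\in[c_0,c_1]$, we have $|s_2^*-s|\le|X-s|$, which proves the bound for BIT.

For truncation, let $W$ be exponential with mean $\lambda$. Given that $X$ is below or above the bounds, $|X-s|$ is distributed as $a+W$ or $b+W$, respectively; a tail of probability 0 is omitted. In either case its conditional second moment is at least $\E W^2=2\lambda^2$. Therefore
\[
2\lambda^2=\E(X-s)^2\ge q\,\E(s_1^*-s)^2+(1-q)\,2\lambda^2 ,
\]
and so $\E(s_1^*-s)^2\le2\lambda^2$. The rate follows on substituting $\lambda=\delta_1/\epsilon$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{pro:lc}}\label{app:lc}
If $a=b$, both outputs are symmetric about $s$. As before, it remains to treat $a<b$. The tail formula for the mean gives
\[
\mu_2-s=\int_0^b\Pr(Z>t)\,dt-\int_0^a\Pr(Z<-t)\,dt=\int_a^b\Pr(Z>t)\,dt>0 .
\]
Eqns~(\ref{eqn:bit}) and~(\ref{eqn:gap}) hold for any density. Here $f(x)=g(x-s)$, $p_0=\int_0^\infty g(a+w)\,dw$ and $p_1=\int_0^\infty g(b+w)\,dw$, so the bracket in Eqn~(\ref{eqn:gap}) is
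\[
\int_0^\infty\bigl[\,g(a+w)g(a-t)-g(b+w)g(b-t)\,\bigr]\,dw .
\]
Fix $w\ge0$ and $t\in[0,a+b]$. The function $x\mapsto g(x+w)g(x-t)$ is log-concave and symmetric about $m=(t-w)/2$, so it is nonincreasing in $|x-m|$. Since $m\le(a+b)/2$, we have $|a-m|\le|b-m|$, and the integrand is nonnegative. Thus the bracket in Eqn~(\ref{eqn:gap}) is nonnegative.

At $t=0$ that bracket is $p_0g(a)-p_1g(b)$, which is positive because $p_0>p_1$ and $g(a)\ge g(b)>0$. It stays positive near 0, since the finite concave function $\log g$ is continuous. Hence $\mu_1>\mu_2$. \hfill$\blacksquare$

\end{document}
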